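# Exact Hardness Thresholds for Two-Layer Neural Networks with Many-Valued Output Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the training of networks with $k$ hidden linear threshold units and a fixed output unit that takes any finite number of values. More generally, each label may prescribe an arbitrary set of admissible hidden vectors.

We classify all of these problems. The consistency problem of an output unit is solvable in polynomial time if the preimage of every label is a subcube, and it is NP-complete otherwise. Assuming P $\ne$ NP, we also determine, for every gain function, exactly how much can be guaranteed in polynomial time on realizable samples. The answer is the value of a finite game, and a single algorithm based on linear programming attains it in all cases.

For an output unit, replace each preimage by the smallest subcube containing it, and let $\omega$ be the largest number of these subcubes with a common point. A learner that may choose its own output unit can reach accuracy $1/\omega$. Exceeding this by an inverse polynomial is NP-hard, even with polynomially many hidden units.

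## 1 Introduction

A training example for a two-layer network does not say what the hidden units should do. It says only that their joint value must lie in a certain set, which depends on the label and on the output unit. We ask for which output units this information can be used efficiently, either to fit a sample *exactly* or to fit as much of it as possible.

For binary outputs the known answers are negative. Megiddo [14] and Blum and Rivest [5] prove NP-completeness of consistency problems with two hidden units. Kuhlmann [13] treats the output unit as a parameter. He obtains NP-completeness for every binary output unit that depends on at least two inputs, with up to $(n-3)/2$ hidden units in dimension $n$.

Concerning approximation, Bartlett and Ben-David [4] establish gaps of order $1/k$ for a conjunction and $1/k^3$ for a threshold output. Kuhlmann [13] gives the gap $1/(384+128k)$ for PARITY. Alekhnovich et al. [1] show that an intersection of two halfspaces is hard to learn by an intersection of constantly many. Khot and Saket [12] rule out accuracy $1/2+\epsilon$ for this target by any function of constantly many halfspaces, and Ghoshal and Saket [9] do the same for two-term DNF and noisy conjunctions. The threshold $1/2$ for one noisy halfspace is due to Guruswami and Raghavendra [10] and Feldman et al. [8]. For unrestricted hypotheses, see the algorithm of Alman, Patel and Servedio [2] and the conditional lower bounds of Tiegel [20].

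With three or more labels, the output unit starts to matter. A decision tree with distinct labels at its leaves can be trained by linear programming. An output unit that counts the active hidden units cannot, unless P = NP, but two of its labels still reveal the whole hidden vector. To our knowledge, no classification of many-valued output units has been given.

We give one, for both consistency and approximation. Consider the following procedure: train each hidden unit separately on the examples whose label determines its value, and then copy, negate or replace the trained units by constants in the best way. We show that its guarantee on realizable samples is optimal for every output unit and every gain function. For the counting unit, for instance, the best guaranteed accuracy is exactly $1/k$. These results play the role for threshold networks that the theorems of Schaefer [19] and Raghavendra [18] play for constraint satisfaction. They assume only P $\neq$ NP.

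The lower bounds apply to hypotheses that see the input through polynomially many threshold units, whatever is computed afterwards. Some restriction is necessary, because the parity of two halfspaces can be fitted by a quadratic threshold function. The coordinates in our samples have polynomial bit length but exponential magnitude.

Section 2 fixes the terminology and Section 3 states the results. Section 4 presents one reduction from which all lower bounds follow. We apply it to consistency in Section 5 and to approximation in Section 6. The vector system used by the reduction is constructed in the appendix.

## 2 Definitions and preliminary results

Write $\mathbb B=\{-1,1\}$ and $[k]=\{1,\dots,k\}$. A *threshold function* on $\mathbb R^n$ has the form $\operatorname{sgn}(w\cdot x+\theta)$, with $\operatorname{sgn}(0)=1$. A *layer of width $\ell$* is a map $g:\mathbb R^n\to\mathbb B^\ell$ whose coordinates are threshold functions. A *sample* over a finite label set $Y$ is a nonempty finite sequence of examples $(x,c)\in\mathbb Q^n\times Y$. A *network of width $\ell$* is a map $\psi\circ g$ with arbitrary $\psi:\mathbb B^\ell\to Y$. Its *accuracy* is the fraction of examples that it labels correctly.

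A *label system* is a family $\mathcal R=(R_c)_{c\in Y}$ of nonempty subsets of $\mathbb B^k$. A sample is *realizable* if some layer $f$ of width $k$ has $f(x)\in R_c$ for all its examples $(x,c)$. The problem CONS$(\mathcal R)$ asks whether a given sample is realizable. The dimension $n$ is part of the input.

An *output unit* is a surjection $\phi:\mathbb B^k\to Y$. We identify it with the label system $R_c=\phi^{-1}(c)$. General label systems also describe ambiguous labels, since their sets may overlap.

A *gain function* is a map $\gamma:Y\times\mathbb B^\ell\to[0,1]\cap\mathbb Q$. The *profit* of a layer $g$ on a sample is the average of $\gamma(c,g(x))$ over its examples. The accuracy of $\psi\circ g$ is the case $\gamma(c,y)=\mathbf 1[\psi(y)=c]$.

The *hull* of a set $R\subseteq\mathbb B^k$ is the smallest subcube containing it:
$$\overline R=\{b\in\mathbb B^k:\text{ for every }j\in[k]\text{ there is }r\in R\text{ with }r_j=b_j\}.\tag{1}$$
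We put
$$I(\mathcal R)=\{(c,b):b\in\overline{R_c}\},\qquad \omega(\mathcal R)=\max_{b\in\mathbb B^k}|\{c:b\in\overline{R_c}\}|.$$

A *substitution* is a map $\pi:\mathbb B^k\to\mathbb B^\ell$ each of whose coordinates is a constant or a literal $\pm b_i$. If $f$ is a layer, then $\pi\circ f$ agrees with a layer on any given sample: after a small shift of the thresholds no example lies on a hyperplane, and negating the weights and threshold of a unit then negates its values. Define
$$\operatorname{val}(\mathcal R,\gamma)=\min_\lambda\ \max_\pi\ \mathop{\mathbb E}_{(c,b)\sim\lambda}\gamma(c,\pi(b)),\tag{2}$$
where $\lambda$ ranges over the distributions on $I(\mathcal R)$ and $\pi$ over the substitutions. This is a finite linear program with rational data, so a rational $\lambda$ attains the minimum.

We say that it is *NP-hard to tell property A from property B* if a deterministic polynomial-time map sends satisfiable formulas to samples with property A and unsatisfiable formulas to samples with property B. We pad formulas so that their size, and with it the dimension of our samples, exceeds any required constant.

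**Lemma 2.1** *In polynomial time one can find a layer $f$ with $f(x)\in\overline{R_c}$ for all examples $(x,c)$, or determine that there is none. In the latter case the sample is not realizable.*

**Proof** For each $i\in[k]$, require $w^i\cdot x+\theta_i\ge0$ whenever $b_i=1$ throughout $R_c$, and $w^i\cdot x+\theta_i\le-1$ whenever $b_i=-1$ throughout $R_c$. These are $k$ linear programs. By scaling, they are feasible exactly if such a layer exists. ∎

**Lemma 2.2** *For an output unit $\phi$ the following are equivalent.*

1. *Every $R_c$ is a subcube.*
2. *Some substitution $\pi$ satisfies $\pi(\overline{R_c})\subseteq R_c$ for all $c$.*
3. *$\omega(\phi)=1$.*

*If they fail, there are labels $c\ne c'$ and a substitution $\pi:\mathbb B^2\to\mathbb B^k$ such that $\phi\circ\pi$ has value $c$ at $(1,1)$ and $(-1,-1)$, and value $c'$ at $(1,-1)$.*

**Proof** The identity map shows that 1 implies 2. Since the sets $R_c$ are disjoint, 2 forces their hulls to be disjoint, which is 3. Since the sets $R_c$ cover $\mathbb B^k$, 3 implies 1.

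Call $z$ a *mixture* of $u$ and $v$ if $z_i\in\{u_i,v_i\}$ for all $i$. A set closed under mixtures equals its hull, because by (1) any point of the hull can be reached by correcting one coordinate at a time. So if 1 fails, some $u,v\in R_c$ have a mixture $z\notin R_c$. Let $\pi_i$ be the constant $u_i$ if $u_i=v_i$. Otherwise let it be $u_ib_1$ if $z_i=u_i$, and $u_ib_2$ if $z_i=v_i$. Then $\pi$ sends the three stated points to $u$, $v$ and $z$. ∎

## 3 Main results

In this section the label system, the gain function and the positive integer $C$ are arbitrary but fixed. The first theorem classifies the consistency problems.

**Theorem 3.1** CONS$(\mathcal R)$ *is in P if some substitution $\pi$ satisfies $\pi(\overline{R_c})\subseteq R_c$ for all $c$, and it is NP-complete otherwise. For an output unit $\phi$, the first case occurs exactly if every preimage $\phi^{-1}(c)$ is a subcube.*

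The second theorem determines how well realizable samples can be fitted.

**Theorem 3.2** *Given a realizable sample, a layer with profit at least $\operatorname{val}(\mathcal R,\gamma)$ can be found in polynomial time. It is NP-hard to tell realizable samples from samples on which every layer has profit at most $\operatorname{val}(\mathcal R,\gamma)+n^{-C}$.*

Next we let the learner choose the width and the output unit.

**Theorem 3.3** *Let $\phi$ be an output unit and $\omega=\omega(\phi)$. Given a realizable sample, a network of width $k$ and accuracy at least $1/\omega$ can be found in polynomial time. It is NP-hard to tell realizable samples from samples on which every network of width at most $n^C$ has accuracy at most $1/\omega+n^{-C}$.*

*If networks output a list of $s\le\omega$ labels, and are correct when the list contains the true label, both statements hold with $s/\omega$ in place of $1/\omega$.*

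Once a few labels may be wrong, no guarantee beats predicting the most frequent label.

**Theorem 3.4** *Let $\phi$ be an output unit and $\epsilon>0$. It is NP-hard to tell samples on which some network $\phi\circ f$ has accuracy at least $1-\epsilon$ from samples on which every network of width at most $n^C$ has accuracy at most $1/|Y|+n^{-C}$.*

## 4 General technique

Kuhlmann [13] handles a general output unit with an auxiliary sample that keeps all but two hidden units occupied. We need to control a much wider layer, so we use a property that restricts each unit separately.

Let $\lambda$ be a rational distribution on $Y\times\mathbb B^k$. A *$\lambda$-sample* consists of groups of equal size. Each example has a label $c$ and, for the analysis, a *tag* $b\in\mathbb B^k$. Within each group the pairs $(c,b)$ have empirical distribution $\lambda$.

A threshold function is *tame* on a group if it agrees there with a constant or with a literal $\pm b_i$ of the tag. The sample is *$\delta$-rigid* if every threshold function is tame on all but a fraction $\delta$ of the groups.

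**Lemma 4.1** *On a $\delta$-rigid $\lambda$-sample, every layer of width $\ell$ has profit at most*
$$\max_\pi\mathop{\mathbb E}_{(c,b)\sim\lambda}\gamma(c,\pi(b))+\ell\delta$$
*for every gain function $\gamma$.*

**Proof** Outside a fraction $\ell\delta$ of the groups, all $\ell$ units are tame. On such a group the layer is a substitution applied to the tag. ∎

Rigid samples are built from the following vector system.

**Theorem 4.2** *Fix integers $K\ge2$ and $C\ge1$. From a formula of size $N$ one can compute, in polynomial time, a number $H\ge N$ and a list of* tests. *Each test consists of vectors $E_i,Q_{i,u}\in\mathbb Q^H$ for $i\in[K]$ and $u\in[H]$, and the following hold.*

(T1) *If the formula is satisfiable, there is a linear form $L$ for which every test has an* active index $j$. *This means that $L(E_j)=1$ and $L(Q_{j,u})\ge0$ for all $u$, while $L(E_i)=L(Q_{i,u})=0$ for all $i\ne j$ and all $u$. Each index is active in a fraction $1/K$ of the tests.*

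(T2) *If the formula is unsatisfiable, then for every real linear form $L$ and every $i\in[K]$, all but a fraction $H^{-C}$ of the tests satisfy*
$$\max_u|L(Q_{i,u})|\ \ge\ \max_j|L(E_j)|.$$

The proof is given in Appendix A.

We will put the tag on large multiples of the $Q_{i,u}$ and all other information on the $E_j$. Hiding labels in small perturbations is a familiar device; compare [10, 12, 13]. The point here is that in the satisfiable case at most one hidden unit per group is forced to agree with the tag. By (1), this is possible for every unit precisely when the tag lies in the hull.

**Theorem 4.3** *Fix $K>k$, an integer $C\ge 1$ and a rational distribution $\lambda$ on $Y\times\mathbb B^k$. For every $(c,b)$ in its support, fix vectors $r^1(c,b),\dots,r^K(c,b)\in\mathbb B^k$ such that*
$$r^j_j(c,b)=b_j\qquad\text{for }j\le k.\tag{3}$$
*Then a formula can be mapped in polynomial time to a $\lambda$-sample with the following properties.*

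- *If the formula is satisfiable, there are a layer $f$ of width $k$ and a partition of the groups into $K$ classes of equal size such that, in class $j$, every example with label $c$ and tag $b$ has $f(x)=r^j(c,b)$.*
- *If the formula is unsatisfiable, the sample is $n^{-C}$-rigid.*

**Proof** Apply Theorem 4.2 with exponent $C+1$. Put
$$n=kH,\qquad T=n^{C+3},\qquad\Gamma=n+kK+1.$$
There is one group for each test and each $t\in[T]$. Its example with label $c$ and tag $b$ is the point $x=(x_1,\dots,x_k)\in(\mathbb Q^H)^k$ given by
$$x_i=b_i\sum_{u=1}^H\Gamma^{\,t((i-1)H+u)}\,Q_{i,u}+\sum_{j=1}^K r^j_i(c,b)\,E_j.\tag{4}$$
We repeat these examples in proportion to $\lambda$. The sample has polynomial size and bit length.

Suppose the formula is satisfiable. Take $L$ from (T1) and let $f_i(x)=\operatorname{sgn}L(x_i)$. Consider a test with active index $j$. For $i\ne j$ we have $L(x_i)=r^j_i(c,b)$. If $j\le k$, then by (3) the number $L(x_j)$ is a positive multiple of $b_j=r^j_j(c,b)$. Hence $f(x)=r^j(c,b)$.

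Suppose the formula is unsatisfiable. Write an arbitrary threshold function as $\operatorname{sgn}(\theta+\sum_iL_i(x_i))$. Discard the tests for which the inequality in (T2) fails for some pair $(L_i,i)$ with $i\le k$. Their fraction is at most $kH^{-C-1}$.

Fix a remaining test. Put $A_0=\theta$, and for $v=(i-1)H+u$ put $A_v=L_i(Q_{i,u})$ and $i(v)=i$. At the point (4), the argument of the sign is
$$A_0+\sum_{v=1}^n b_{i(v)}A_v\Gamma^{tv}+\Delta,\qquad|\Delta|\le kK\max_{v\ge1}|A_v|.\tag{5}$$
If $A_v=0$ for all $v\ge1$, the function is constant on every group of this test. Assume otherwise.

For $0\le v<v'\le n$ with $A_vA_{v'}\ne0$, the ratio $|A_{v'}|\Gamma^{tv'}/(|A_v|\Gamma^{tv})$ grows by a factor of at least $\Gamma$ when $t$ increases by one. So it lies in $(1/\Gamma,\Gamma)$ for at most two values of $t$. Discard these values for all pairs, at most $n(n+1)$ in total.

For a remaining $t$, let $\Lambda=\max_{v\ge0}|A_v|\Gamma^{tv}$. One index $v$ attains this maximum, and each of the other $n$ terms has absolute value at most $\Lambda/\Gamma$. Moreover $|\Delta|\le kK\Lambda/\Gamma$, since $tv\ge1$ for $v\ge1$. As $n+kK<\Gamma$, the largest term determines the sign of (5). The function is therefore constant or equal to $\pm b_{i(v)}$ on the group.

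The fraction of discarded groups is at most $kH^{-C-1}+n(n+1)/T\le n^{-C}$. ∎

**Corollary 4.4** *For every rational distribution $\lambda$ on $I(\mathcal R)$ and every $C$, it is NP-hard to tell realizable $\lambda$-samples from $n^{-C}$-rigid $\lambda$-samples.*

**Proof** Take $K=k+1$. By (1), for $j\le k$ we can choose $r^j(c,b)\in R_c$ satisfying (3). Choose $r^K(c,b)\in R_c$ arbitrarily. ∎

## 5 NP-completeness

**Proof of Theorem 3.1** The problem is in NP: guess an admissible hidden vector for every example and solve $k$ linear programs.

Suppose a substitution $\pi$ as in the theorem exists. Run the algorithm of Lemma 2.1. If it finds a layer $f$, then $\pi\circ f$ realizes the sample. If it finds none, the sample is not realizable.

Suppose no such substitution exists. Let $\lambda$ be uniform on $I(\mathcal R)$ and let $\gamma(c,y)=\mathbf 1[y\in R_c]$. Every substitution has expected gain at most $1-1/|I(\mathcal R)|$. By Lemma 4.1, on a $1/n$-rigid $\lambda$-sample every layer of width $k$ has profit at most
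$$1-1/|I(\mathcal R)|+k/n<1.$$
Such a sample is not realizable, so Corollary 4.4 gives NP-hardness. The statement about output units follows from Lemma 2.2. ∎

As an application, consider regression with fixed output weights.

**Corollary 5.1** *Let $\phi(b)=\sum_ia_ib_i$ with all $a_i\neq0$. Then* CONS$(\phi)$ *is in P if the $2^k$ signed sums are distinct, and it is NP-complete otherwise.*

**Proof** No preimage contains two adjacent vertices of the cube. So a preimage is a subcube exactly if it is a single point. ∎

The lower bound persists when the number of hidden units grows. In particular, the condition $k\le(n-3)/2$ of [13] can be replaced by any polynomial bound.

**Corollary 5.2** *For every sufficiently large $n$, let $\phi_n$ be an output unit with at most $n^C$ inputs that has a preimage which is not a subcube. Assume that labels $c,c'$ as in Lemma 2.2 can be computed in time polynomial in $n$. Then it is NP-hard to decide whether a sample in dimension $n$ is realizable for $\phi_n$.*

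**Proof** Consider the label system $R_0=\{(1,1),(-1,-1)\}$, $R_1=\{(1,-1)\}$. Let $b=(1,-1)$, and let $\lambda$ be uniform on $(0,b)$ and $(1,b)$. Apply Corollary 4.4 with exponent $C+1$ and rename the labels $0,1$ as $c,c'$. In the satisfiable case, the substitution of Lemma 2.2 turns a realizing layer into one for $\phi_n$. In the unsatisfiable case, Lemma 4.1 bounds the accuracy by $1/2+1/n$. ∎

## 6 The approximation problem

**Proof of Theorem 3.2** Compute $f$ by Lemma 2.1. The empirical distribution of the pairs $(c,f(x))$ is supported on $I(\mathcal R)$. By (2), one of the constantly many layers $\pi\circ f$ has profit at least $\operatorname{val}(\mathcal R,\gamma)$.

For the lower bound, take a rational minimizer $\lambda$ in (2). Apply Corollary 4.4 with exponent $C+1$, and then Lemma 4.1. ∎

**Proof of Theorem 3.3** We treat lists of size $s$. Compute $f$ by Lemma 2.1. For each $b$, the examples with $f(x)=b$ carry at most $\omega$ different labels. Let $\psi(b)$ contain the $s$ most frequent of them. This gives accuracy at least $s/\omega$.

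For the lower bound, choose a point $b^*$ that lies in $\omega$ hulls, and let $\lambda$ be uniform on the corresponding pairs $(c,b^*)$. For any $\psi$ and any substitution $\pi$, the list $\psi(\pi(b^*))$ contains the label with probability at most $s/\omega$. Apply Corollary 4.4 with exponent $2C$, and then Lemma 4.1. ∎

**Proof of Theorem 3.4** Fix $b^*\in\mathbb B^k$ and let $\lambda$ be uniform on $Y\times\{b^*\}$. Choose $K>k$ with $k/K\le\epsilon$. Put $r^j(c,b^*)=b^*$ for $j\le k$, and choose $r^j(c,b^*)\in\phi^{-1}(c)$ for $j>k$. Apply Theorem 4.3 with exponent $2C$.

In the satisfiable case, $\phi\circ f$ is correct on all classes $j>k$. In the unsatisfiable case, Lemma 4.1 gives the bound $1/|Y|+n^{-C}$. ∎

We close with four examples. The upper bounds on guaranteed accuracy refer to polynomial time and realizable samples, and assume P $\ne$ NP.

(a) *Binary outputs.* Two nonempty subcubes partition $\mathbb B^k$ only if they are opposite half-cubes. So every binary unit that depends on at least two inputs has $\omega=2$. For PARITY, the gap $1/(384+128k)$ thus becomes any constant below $1/2$, which is optimal.

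(b) *Counting.* Let $\phi(b)=|\{i:b_i=1\}|$ with $k\ge2$. The labels $0$ and $k$ have distinct single points as hulls, and all other hulls are the whole cube. Hence $\omega=k$. The unit $\phi$ itself attains accuracy $1/k$: each of the $k-1$ middle labels is served by a constant substitution, and the identity serves both extreme labels.

(c) *Error-correcting output codes.* Let $\phi$ decode to a nearest word of a code with $q$ words and minimum distance at least three. Each preimage contains a Hamming ball of radius one, so each hull is the whole cube. Hence $\omega=q$, and no guarantee beats guessing.

(d) *Changing the output unit can help by any factor.* For $u\in\mathbb B^{3s}$ and $z=(z_0,\dots,z_s)\in\mathbb B^{s+1}$, let $\phi(u,z)=(u,e)$, where $e\in\{0,1\}$ indicates whether
$$z_0z_l=u_{3l-2}u_{3l-1}u_{3l}\qquad\text{for all }l\in[s].$$
Each preimage is closed under $z\mapsto-z$, so $\omega=2$ and accuracy $1/2$ is attainable.

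Now let $\lambda$ have uniform $u$, label $(u,1)$ and tag $(u,1,\dots,1)$. Under a substitution, each $z_l$ becomes a constant or a literal in $u$. A product of $p\ge1$ of the equations has $3p$ distinct variables on the right and at most $p+1$ on the left. The equations are therefore linearly independent over $GF(2)$ and hold together with probability $2^{-s}$. By Theorem 3.2, a learner that must keep the output unit $\phi$ cannot guarantee any constant accuracy above $2^{-s}$.

## A Appendix to Section 4

We prove Theorem 4.2. The vectors of a test will be functions of an assignment to a constraint system, and the intended linear form is evaluation at a satisfying assignment. If there is no such assignment, a linear form must spread over many local assignments. This way of using a PCP is related to the super-assignments of [7].

We combine many local views by Boolean functions of degree $D$, so that the dimension is $N^{O(D)}$. Unless $\beta$ of the views are exceptional, a test is very unlikely to fail, and this gives failure probability $N^{-\Omega(\beta)}$. The ratio $\beta/D$ can be made arbitrarily large.

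### Results used

Logarithms have base two. We rely on three published facts.

(F1) *Dinur, Fischer, Kindler, Raz and Safra* [6], *with exponent $1/2$.* There are constants $q,a_0$ and a polynomial-time map from formulas of size $N$ to systems of constraints of arity at most $q$ over an alphabet $\Sigma$, where $|\Sigma|\le2^{a_0\sqrt{\log N}}$. A satisfiable formula gives a satisfiable system. For an unsatisfiable formula, every assignment satisfies at most a fraction $\sigma=2^{-\sqrt{\log N}/a_0}$ of the constraints.

(F2) *Expander walks* (see [11]). On any finite set one can efficiently construct a regular graph of degree $\eta^{-O(1)}$ whose nontrivial normalized eigenvalues have absolute value at most $\eta\le 1/2$. A random walk of $s$ steps with a uniform start stays inside a given set of density at most $\eta$ with probability at most $(2\eta)^s$.

(F3) *Naor and Naor* [15]. In time polynomial in $M$, $2^p$ and $1/\delta$, one can list a multiset in $\mathbb B^M$ whose projection to any $p$ coordinates is within total variation distance $\delta$ of uniform.

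### The combining functions

We iterate a four-variable function of Ambainis [3]. Iteration as a way to separate degree from other complexity measures appears in [16], and the growth of the smallest certificate under iteration is studied in [17].

**Lemma A.1** *Let $K\ge2$, $m\ge1$, $D=K16^m$ and $\beta=24^m$. There are an integer $W$, a rational $\kappa\in(0,1]$ and functions $e_1,\dots,e_K:\mathbb B^W\to\{0,1\}$ of degree at most $D$, with $\sum_ie_i=1$, such that the following holds.*

*For every $i$ and every $B\subseteq[W]$ with $|B|<\beta$, there is a set $A\subseteq[W]$ with $|A|\le2D$. For every $y'\in\mathbb B^{A\cap B}$ there are then reals $\alpha_y$, indexed by $y\in\mathbb B^{A\setminus B}$, with*
$$\sum_y|\alpha_y|\le1/\kappa\qquad\text{and}\qquad\sum_y\alpha_y\,e_i(y,y',\xi)=1\quad\text{for all }\xi\in\mathbb B^{[W]\setminus A}.\tag{6}$$

**Proof** The function
$$h(\xi)=\tfrac12(\xi_1\xi_3+\xi_1\xi_4+\xi_2\xi_3-\xi_2\xi_4)$$
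maps $\mathbb B^4$ to $\mathbb B$. It remains nonconstant when any two variables are fixed. Indeed, fixing $\xi_1,\xi_2$ or $\xi_3,\xi_4$ leaves a literal, and fixing any other pair leaves a nonzero quadratic coefficient.

Let $h_1=h$ and $h_{s+1}=h(h_s,h_s,h_s,h_s)$, on disjoint sets of variables. Induction gives three properties.

1. $h_s$ has $4^s$ variables and is homogeneous of degree $2^s$.
2. Its variables can be partitioned into $2^s$ monomials with nonzero coefficients. In the induction step, pair the monomials of the first and third copies, and those of the second and fourth.
3. Fixing fewer than $3^s$ variables leaves $h_s$ nonconstant. In the induction step, at most two of the four copies become constant.

Consider $F=h_{4m}=h_{3m}(h_m,\dots,h_m)$, which has degree $16^m$. Call the variable set of an inner copy a *block*. By property 2, the blocks are partitioned into $8^m$ monomials of $h_{3m}$. Since $|B|<8^m3^m$, the $8^m$ blocks of one such monomial contain fewer than $3^m$ elements of $B$ in total.

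In each of these blocks we select some variables. If the block avoids $B$, we select the $2^m$ variables of a monomial of $h_m$ with nonzero coefficient. Otherwise we select all $4^m$. Altogether at most $16^m+12^m\le2\cdot16^m$ variables are selected.

Fix the selected variables in $B$ arbitrarily. For each of our blocks there is now a linear combination of restrictions of its remaining selected variables that maps $1$ to $0$ and $h_m$ to $1$. For a block avoiding $B$, take a multiple of the iterated difference along the chosen monomial, using property 1. For any other block, property 3 gives two assignments with opposite values, and we take half their difference.

Apply all these operators to $F$. Every other monomial of $h_{3m}$ misses one of our blocks and is annihilated. So the product operator maps $F$ to a nonzero constant, and it maps $1$ to $0$.

Finally, take copies $F_1,\dots,F_{K-1}$ of $F$ on disjoint variables, and put
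$$e_i=\frac{1+F_i}2\prod_{l<i}\frac{1-F_l}2\quad(i<K),\qquad e_K=\prod_{l<K}\frac{1-F_l}2.$$
Let $A$ consist of the selected variables of the copies that occur in $e_i$. The product of their operators maps $e_i$ to a nonzero constant, which we normalize to $1$. There are finitely many choices of $i$, $B$ and $y'$, so one $\kappa$ serves for all. ∎

### The construction

Apply (F1), and put the graph of (F2) with $\eta=\sqrt\sigma$ on the set of constraints. For each walk of $s=\lceil4a_0\sqrt{\log N}\rceil$ steps, form a *view*, consisting of all variables of the constraints visited. Views are counted with multiplicity. The variables of each constraint lie in some view. For large $N$,
$$\text{a random walk stays in a given set of density at most }\sqrt\sigma\text{ with probability at most }\sigma^{s/4}\le1/N.\tag{7}$$
The number of views and the number of assignments to one view are both at most $M=N^a$, for an absolute integer constant $a$.

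Choose $m$ with $(3/2)^m\ge24aKC$, and take $D,\beta,W,\kappa,e_i$ from Lemma A.1. Put
$$H=M^{12D},\qquad p=4^D\beta\lceil\log N\rceil,\qquad\Theta=\kappa^{-1}2^WM^{5D}.$$

A *cell* of a view is the indicator of one assignment to that view, regarded as a function on assignments to all variables. The cells of each view sum to $1$. A *term of degree $d$* is a product of $d$ cells. It is *violating* if one of its cells falsifies a constraint whose variables lie in the view of that cell. Let $\mathcal P$ be the space of functions spanned by the terms of degree at most $6D$.

To obtain coordinates, fix a symbol $0\in\Sigma$. The indicators of partial assignments that avoid $0$ are linearly independent. A function of a set $U$ of variables expands in the $|\Sigma|^{|U|}$ such indicators with domain inside $U$. At most $M^{6D}M^{6D}=H$ indicators are needed for all of $\mathcal P$. We thus identify $\mathcal P$ with a subspace of $\mathbb R^H$, and the coordinates of each term can be computed in polynomial time.

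A test is specified by independent uniform views $U_1,\dots,U_W$ and independent colourings $\chi_1,\dots,\chi_W$. Here $\chi_w$ assigns a sign to each cell of $U_w$ and is drawn from the multiset of (F3), with parameters $M$, $p$ and $\delta=N^{-\beta}$. Define
$$X_w=\sum_{z\text{ cell of }U_w}\chi_w(z)\,z,\qquad E_i=e_i(X_1,\dots,X_W).$$
Each $X_w$ takes values in $\mathbb B$. The vectors $Q_{i,u}$ are

- $\Theta\nu E_i$ for every term $\nu$ of degree at most $5D$, and
- $\Theta\nu$ for every violating term $\nu$ of degree at most $5D$.

They lie in $\mathcal P$. There are at most $4M^{10D}\le H$ of them for each $i$, and we pad with zero vectors.

We list the polynomially many choices of views and colourings. Each test is included with all $K$ cyclic shifts of the index $i$.

### Proof of (T1)

Let $L$ be evaluation at a satisfying assignment, extended linearly to $\mathbb R^H$. Exactly one $E_j$ has value $1$, and the others have value $0$. All terms are nonnegative, and the violating terms vanish. So $j$ is active. The cyclic shifts make all indices active equally often. ∎

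### Proof of (T2)

Let the formula be unsatisfiable, and fix $L$ and $i$. It suffices to treat the unshifted tests, since we do so for every $i$.

Let $\mu$ be a term of degree at most $D$ that maximizes $|L(\mu)|$. Each $e_j$ has at most $2^W$ Fourier coefficients, all of absolute value at most one. Each monomial in the $X_w$ expands into at most $M^D$ signed terms. Hence $|L(E_j)|\le2^WM^D|L(\mu)|$.

If $L(\mu)=0$, there is nothing to prove. Otherwise we scale $L$ so that $|L(\mu)|=1$. It is then enough to find $u$ with
$$|L(Q_{i,u})|\ge2^WM^D.\tag{8}$$
If some violating term $\nu$ of degree at most $5D$ has $|L(\nu)|\ge M^{-4D}$, then $\Theta\nu$ gives (8) in every test. From now on we assume that there is no such term.

Call a cell $z$ *reachable* from a term $\nu$ if some cell $z'$ satisfies
$$|L(\nu z'z)|\ge M^{-2}|L(\nu)|.$$
Every view has at least one reachable cell, because the cells of a view sum to $1$.

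**Lemma A.2** *Let $\nu$ have degree at most $5D-2$ and satisfy $|L(\nu)|\ge M^{-4D+2}$. Then all but a fraction $1/N$ of the views have at least $p$ cells reachable from $\nu$.*

**Proof** For each constraint $\tau$, choose a view containing its variables and a cell $z_\tau$ of this view with $|L(\nu z_\tau)|\ge|L(\nu)|/M$. The term $\nu z_\tau$ is not violating, so $z_\tau$ satisfies $\tau$. Let the *list* of a variable $v$ be the set of values given to $v$ by the cells $z_\tau$, where $\tau$ ranges over the constraints on $v$.

Suppose that $v$ belongs to a view $U$ and to a constraint $\tau$. Some cell $z$ of $U$ has $|L(\nu z_\tau z)|\ge M^{-2}|L(\nu)|>0$. This cell is reachable. It agrees with $z_\tau$ at $v$, since otherwise $z_\tau z=0$. So the number of reachable cells of $U$ is at least the size of the list of $v$.

Call a constraint *poor* if all its variables have lists of size less than $p$. Assign to each variable an independent uniform element of its list. Each poor constraint is satisfied with probability at least $p^{-q}$. By (F1), the fraction of poor constraints is at most $\sigma p^q$. For large $N$ this is at most $\sqrt\sigma$, because $p=O(\log N)$. By (7), all but a fraction $1/N$ of the walks visit a constraint that is not poor. ∎

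**Exposing the views.** We reveal $U_1,\dots,U_W$ in order. Along the way we define terms $\nu_{A,\rho}$ for all $A\subseteq[W]$ with $|A|\le2D$ and all $\rho\in[p]$, starting from $\nu_{\emptyset,\rho}=\mu$.

Call step $w$ *good* if $U_w$ has at least $p$ cells reachable from each $\nu_{A,\rho}$ with $A\subseteq[w-1]$ and $|A|<2D$. For every such $A$ and $\rho$, choose a cell $z$ of $U_w$ reachable from $\nu_{A,\rho}$, with its witness $z'$, and put
$$\nu_{A\cup\{w\},\rho}=\nu_{A,\rho}\,z'z.$$
If the step is good, we choose distinct cells $z$ for the $p$ values of $\rho$. By induction, $\nu_{A,\rho}$ has degree at most $D+2|A|$ and
$$|L(\nu_{A,\rho})|\ge M^{-2|A|}.\tag{9}$$

Lemma A.2 therefore applies at every step. Given the earlier views, a step fails to be good with probability at most $2^Wp/N$. The set $B$ of steps that are not good satisfies
$$\Pr[\,|B|\ge\beta\,]\le2^W(2^Wp/N)^\beta.\tag{10}$$
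None of these choices depends on the colourings.

**Exposing the colourings.** Fix views with $|B|<\beta$, and take the set $A$ given by Lemma A.1 for $i$ and $B$. Write $\nu_\rho=\nu_{A,\rho}$. For each $w\in A$, this term contains the cell $z_{w,\rho}$ of $U_w$ chosen at step $w$. On the support of $\nu_\rho$ we have $X_w=\chi_w(z_{w,\rho})$, so
$$\nu_\rho E_i=\nu_\rho\,e_i\big((\chi_w(z_{w,\rho}))_{w\in A},\,(X_w)_{w\notin A}\big).\tag{11}$$

Fix all colourings $\chi_w$ with $w\notin A\setminus B$. For each $\rho$, apply (6) with $y'=(\chi_w(z_{w,\rho}))_{w\in A\cap B}$ and $\xi=(X_w)_{w\notin A}$. Multiply the identity by $\nu_\rho$ and apply $L$. Together with (9), this gives a vector $y^\rho\in\mathbb B^{A\setminus B}$ such that
$$\big|L\big(\nu_\rho\,e_i(y^\rho,y',\xi)\big)\big|\ge\kappa|L(\nu_\rho)|\ge\kappa M^{-4D}.$$
Suppose that $(\chi_w(z_{w,\rho}))_{w\in A\setminus B}=y^\rho$ for some $\rho$. Then by (11) the vector $\Theta\nu_\rho E_i$ satisfies (8).

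The vectors $y^\rho$ do not depend on the remaining colourings. For $w\in A\setminus B$, the cells $z_{w,1},\dots,z_{w,p}$ are distinct. By (F3), the $p\,|A\setminus B|$ signs in question are within distance $2DN^{-\beta}$ of uniform. So the probability that no $\rho$ succeeds is at most
$$(1-4^{-D})^p+2DN^{-\beta}\le(2D+1)N^{-\beta}.\tag{12}$$

For large $N$, the sum of (10) and (12) is at most $N^{-\beta/2}$. Our choice of $m$ gives $\beta/2\ge12aDC$, so $N^{-\beta/2}\le H^{-C}$. This proves (T2), and with it Theorem 4.2. ∎
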